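\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\textsc{Proof:}}{\mbox{ }\hfill$\Box$\vspace{2mm}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ls}{\lambda^S}
\newcommand{\lo}{\lambda^O}
\newcommand{\ab}{\bar a}
\newcommand{\wb}{\bar w}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}

\title{\sc The Optimal Purchase Barrier for Deferred Life Annuities
under the Lifetime Ruin Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimum probability of lifetime ruin, and the unique optimal
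strategy, for an individual who trades in a Black--Scholes market and may buy
deferred life annuities in any amounts. The hazard rates may depend on age. She
buys at most once: when her wealth reaches a continuous barrier, she covers her
whole income gap. The barrier lies strictly below the safe level, so she can
still be ruined after buying. This corrects a theorem of Bayraktar and Young,
which places the purchase at the safe level under a hypothesis that we show is
never satisfied. For constant hazard rates, we find the limit of the barrier for
long deferral periods in closed form.
\end{abstract}

\section{Introduction}

We consider an individual who consumes at a fixed rate and wants to make the
{\it probability of lifetime ruin}, the chance that her wealth runs out while she
is alive, as small as possible. Besides trading a riskless and a risky asset, she
may buy life annuities whose payments start at a fixed date $T$. An early purchase
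earns mortality credits, but it ties up money that she may need before $T$. The
question is when she should buy, and how much.

Lifetime ruin was proposed as a measure of risk for retirees by
\cite{mr}, and \cite{young} found the optimal investment strategy when there are
no annuities. \cite{mmy} added immediate annuities and showed that none are bought
below the {\it safe level}, the least wealth at which ruin can be excluded.
\cite{wy} showed that purchases below that level can be optimal if the annuities
can be surrendered at a small charge. Under other objectives, \cite{hmy} and
\cite{habib} study purchases of deferred annuities, which can then be gradual, and
\cite{ds} study the free boundary of a one-time annuity purchase.

The work closest to ours is \cite{by}, who posed the present problem with constant
hazard rates. (A journal version is \cite{by09}; our comparisons refer to the arXiv
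text.) Their Theorem 4.1 concerns the value function $\hat\psi(y,A,t)$ of an optimal
stopping problem, in which $A$ is the deferred income already owned. With $\ab(t)$
the annuity price, it states that if
\begin{equation}\label{hyp}
\hat\psi_A(y,A,t)\ge -y\,\ab(t)\qquad\text{for all }y\ge0,\ A\in[0,c],\ t\in[0,T],
\end{equation}
then the Legendre transform of $\hat\psi$ is the minimum probability of ruin. They
check (\ref{hyp}) numerically in an example and conclude that deferred annuities,
like immediate ones, are bought only at the safe level.

We solve the problem with no such hypothesis and with age-dependent hazard rates,
and the answer is different. The minimum probability of ruin is the Legendre
transform of the value of a {\it two-stage} stopping problem. The optimal strategy
is unique and makes at most one purchase, at a continuous barrier that is strictly
below the safe level at every time before $T$ (Theorem \ref{main}). For every
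choice of parameters, both (\ref{hyp}) and the conclusion drawn from it fail
(Theorem \ref{compare}).

We retain from \cite{mmy} and \cite{by} the idea of passing to a dual stopping
problem. We implement it by the martingale method, as \cite{kw} do for utility
maximization with discretionary stopping. We also borrow three classical devices:
the decomposition of an increasing process into stopping times \citep{ek}, the
lattice argument of \cite{topkis}, and the quadratic comparison function of
\cite{caff}.

The paper is organized as follows. Section 2 describes the market and two auxiliary
problems in which no annuities are bought. Section 3 introduces deferred annuities
and proves a verification lemma that requires no smoothness. In Section 4, we
analyze the two-stage stopping problem, prove the main theorem, and compare it with
that of \cite{by}. In Section 5, we compute the barrier for long deferral periods
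and give a numerical example. Section 6 concludes.

\section{Minimizing the Probability of Lifetime Ruin}

In this section, we set up the market and isolate the strict inequality that is
responsible for purchases below the safe level.

\subsection{Financial model}

The riskless asset earns interest at the rate $r>0$. The risky asset follows
$dS_s=\mu S_s\,ds+\sigma S_s\,dB_s$, in which $\mu>r$, $\sigma>0$, and $B$ is a
Brownian motion with respect to a filtration $\{\F_s\}$ satisfying the usual
conditions. Set $\theta=(\mu-r)/\sigma$ and $m=\theta^2/2$. The individual consumes
at the rate $c>0$. Her time of death $\tau_d$ is independent of $\F_\infty$ and has
a continuous hazard rate $\ls(\cdot)>0$, with $\int_0^\infty\ls(s)\,ds=\infty$.
Constant and Gompertz--Makeham hazard rates are examples.

Given an initial time $t$, at which she is alive, and $y>0$, define for $s\ge t$
\[
p_s=e^{-\int_t^s\ls(u)\,du},\qquad
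H_s=e^{-(r+m)(s-t)-\theta(B_s-B_t)},\qquad Y_s=yH_s/p_s .
\]
We put $p_\infty=0$ and $\inf\emptyset=\infty$. For a stopping time
$\tau\in[t,\infty]$, the probability that $\tau<\tau_d$ equals
\[
R(\tau)\triangleq\E\,p_\tau .
\]
The process $Y$ is Markov, with $dY_s=(\ls(s)-r)Y_s\,ds-\theta Y_s\,dB_s$. Let
$\nu(s)=\ls(s)-r+m$. If $X-\log Y$ is constant and $f$ is $C^1$ and piecewise $C^2$,
then It\^o's formula shows that
\begin{equation}\label{ito}
H_sf(X_s)-\int_t^sH_u\,\big(mf''+\nu(u)f'-rf\big)(X_u)\,du
\quad\text{is a local martingale.}
\end{equation}

We use the following standard facts; see \citet[Proposition 2.3 and Section 8]{ekppq}
and \citet[Appendix D]{ks}. Let an {\it obstacle} $o$ on $[0,\infty)\times[0,T]$ and
a {\it terminal value} $F\le o(\cdot,T)$ be continuous and of polynomial growth. Let
\begin{equation}\label{os}
v(y,t)=\inf_{t\le\eta\le T}\E\Big[cy\int_t^\eta H_s\,ds
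+p_\eta\big(o(Y_\eta,\eta)\one_{\{\eta<T\}}+F(Y_T)\one_{\{\eta=T\}}\big)\Big],
\end{equation}
the infimum being over stopping times. Then $v$ is continuous, $v\le o$, and
\[
M^v_s\triangleq cy\int_t^sH_u\,du+p_s\,v(Y_s,s),\qquad t\le s\le T,
\]
is a continuous submartingale with integrable supremum. It is a martingale up to
$\inf\{s\ge t:v(Y_s,s)=o(Y_s,s)\}\wedge T$, and this stopping time is optimal.

\subsection{Two problems without annuity purchases}

Define
\begin{align}
U(y,t)&=\inf_{t\le\tau\le\infty}\E\Big[p_\tau+cy\int_t^{\tau\wedge T}H_s\,ds\Big],
\qquad 0\le t\le T,\label{U}\\
G(y,t)&=\inf_{t\le\tau\le\infty}\E\Big[p_\tau+y\int_t^{\tau}H_s\,ds\Big],
\qquad t\ge0.\label{G}
\end{align}
In each problem, one chooses a time of ruin and weighs the probability of ruin
against the cost of consuming until that time. In (\ref{U}), consumption after $T$
is already paid for. Both functions are concave and non-decreasing in $y$, vanish
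at $y=0$, and are at most $1$.

The function $U$ is of the form (\ref{os}) with $o=1$ and $F=0$, and
\[
\tau_U\triangleq\inf\{s\in[t,T]:U(Y_s,s)=1\}\in[t,T)\cup\{\infty\}
\]
attains the infimum in (\ref{U}). The cost process in (\ref{G}) is continuous on
$[t,\infty]$ and has an integrable supremum. Hence the submartingale and martingale
statements above also hold for $G$, with an infinite horizon, and the first time
that $G(Y_s,s)=1$ is optimal \citep[Appendix D]{ks}. We write $G(y)=G(y,T)$ and
\[
\beta(t)=c\,\frac{1-e^{-r(T-t)}}{r}=\E\int_t^TcH_s\,ds .
\]

\begin{lemma}\label{strict}
For $y>0$ and $t<T$, we have $U(y,t)<\beta(t)y$ and $G(y)<y/r$. Moreover,
$G(y)/y\to1/r$ as $y\downarrow0$.
\end{lemma}

\begin{proof}
Fix $s\in(t,T)$. Take $\tau=s$ if $\beta(s)Y_s>1$, and $\tau=\infty$ otherwise. Then
\[
U(y,t)\le\beta(t)y-p_s\,\E\big(\beta(s)Y_s-1\big)^+<\beta(t)y,
\]
because $Y_s$ is lognormal. The same argument, with $1/r$ in place of $\beta$,
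applies to $G$. If $\tau_y$ is optimal for $G(y)$, then $R(\tau_y)\le y/r$, so
$\tau_y\to\infty$ in probability as $y\downarrow0$. Thus,
$G(y)/y\ge\E\int_T^{\tau_y}H_s\,ds\to1/r$, with $T$ as the initial time.
\end{proof}

The first inequality says that, at any positive shadow price of wealth, a fully
annuitized individual does better by accepting some risk of ruin before $T$ than by
financing the deferral period risklessly.

\section{Deferred Life Annuities}

We now let the individual buy annuities, and we bound her probability of ruin from
below.

\subsection{Probability of lifetime ruin}

Annuities are priced with a continuous hazard rate $\lo(\cdot)>0$. One unit of
lifetime income starting at $T$ costs, at time $t\le T$,
\[
\ab(t)=\int_T^\infty e^{-\int_t^s(r+\lo(u))\,du}\,ds .
\]
Note that $\ab'=(r+\lo)\ab$ and $\ab(T)<1/r$. The individual initially owns deferred
income $A\in[0,c)$, and we call $b=c-A$ her {\it income gap}. With
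$k(s)=b\lo(s)\ab(s)>0$,
\begin{equation}\label{credit}
b\,\ab(s)H_s-\int_t^sk(u)H_u\,du,\quad t\le s\le T,\quad\text{is a martingale.}
\end{equation}

A strategy consists of two processes. The amount $\pi_s$ held in the risky asset is
progressively measurable and almost surely locally square integrable. The deferred
income $A_s\le c$ is adapted, right-continuous, non-decreasing, and constant after
$T$, with $A_{t-}=A$. Net consumption is $c_s=c-A_T\one_{\{s\ge T\}}$, and wealth
follows
\begin{equation}\label{wealth}
dW_s=[rW_s+(\mu-r)\pi_s-c_s]\,ds+\sigma\pi_s\,dB_s-\ab(s)\,dA_s,\qquad W_{t-}=w>0 .
\end{equation}
All processes are stopped at the time of ruin,
$\tau_0=\inf\{s\ge t:W_s=0,\ c_s>0\}$. Thus, as in \cite{by}, zero wealth does not
count as ruin once income covers consumption. A strategy is {\it admissible} if
$W\ge0$. The minimum probability of lifetime ruin is
\[
\psi(w,A,t)=\inf R(\tau_0),
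\]
taken over admissible strategies. It vanishes when $w$ is at least the safe level
\[
\wb(A,t)=\beta(t)+b\,\ab(t).
\]

\begin{remark}
We allow a purchase at time $T$, whereas \cite{by} allow purchases only before $T$.
The optimal strategy of Theorem \ref{main} almost surely buys nothing at $T$, so
that theorem holds under either convention.
\end{remark}

\subsection{Verification lemma}

A {\it plan} is a pair of stopping times $(\xi,\tau)$, with
$\xi\in[t,T]\cup\{\infty\}$ and $\tau\in[t,\infty]$. We think of $\xi$ as the time
at which the whole gap is covered and of $\tau$ as the time of ruin, but we impose
no order on them. The deflated expenditure of a plan is
\begin{equation}\label{K}
K(\xi,\tau)=c\int_t^{\tau\wedge T}H_s\,ds+b\,\ab(\xi)H_\xi\one_{\{\xi\le T\}}
+b\,\one_{\{\xi=\infty\}}\int_{\tau\wedge T}^{\tau}H_s\,ds .
\end{equation}
Let $C(\xi,\tau)=\E K(\xi,\tau)$ and $J_y(\xi,\tau)=R(\tau)+yC(\xi,\tau)$, and define
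\begin{equation}\label{V}
V(y,t)=\inf_{(\xi,\tau)}J_y(\xi,\tau),\qquad y\ge0,\ 0\le t\le T .
\end{equation}
We suppress the dependence on $A$. The function $V$ is concave and non-decreasing in
$y$, it is concave in $b$, and it reduces to $U$ when $b=0$.

The next lemma shows that gradual purchases are mixtures of plans.

\begin{lemma}\label{verif}
Given an admissible strategy, let
$\xi_\alpha=\inf\{s\in[t,T]:A_s\ge A+\alpha b\}$ for $0<\alpha<1$. Then
\begin{equation}\label{budget}
\int_0^1C(\xi_\alpha,\tau_0)\,d\alpha\le w .
\end{equation}
Consequently, for every $y\ge0$,
\begin{equation}\label{weak}
R(\tau_0)+wy\ \ge\ \int_0^1J_y(\xi_\alpha,\tau_0)\,d\alpha\ \ge\ V(y,t).
\end{equation}
\end{lemma}

\begin{proof}
Let
\begin{equation}\label{Ks}
K_s=\int_t^{s\wedge\tau_0}c_uH_u\,du+\int_{[t,s\wedge T]}\ab(u)H_u\,dA_u .
\end{equation}
By (\ref{wealth}) and It\^o's formula,
\begin{equation}\label{deflated}
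H_{s\wedge\tau_0}W_{s\wedge\tau_0}+K_s
=w+\int_t^{s\wedge\tau_0}H_u(\sigma\pi_u-\theta W_{u-})\,dB_u .
\end{equation}
This local martingale is non-negative, so $\E K_\infty\le w$. Next, $\xi_\alpha\le s$
if and only if $A_s\ge A+\alpha b$. Therefore,
\begin{equation}\label{layer}
A_s-A=b\int_0^1\one_{\{\xi_\alpha\le s\}}\,d\alpha,\qquad
c-A_T=b\int_0^1\one_{\{\xi_\alpha=\infty\}}\,d\alpha .
\end{equation}
It follows that $K_\infty=\int_0^1K(\xi_\alpha,\tau_0)\,d\alpha$, and Fubini's theorem
gives (\ref{budget}).
\end{proof}

\section{Representation of $\psi$ through a Two-Stage Optimal Stopping Problem}

In this section, we identify $V$ with the value of a stopping problem and describe
its optimal plan. We then show that this plan can be financed, so that the bound
(\ref{weak}) is attained.

\subsection{The two-stage problem}

The penalty for buying the annuity, and continuing optimally afterward, is
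\[
Q(y,t)=b\,\ab(t)\,y+U(y,t).
\]
By Lemma \ref{strict},
\begin{equation}\label{Qless}
Q(y,t)<\wb(A,t)\,y\qquad\text{for }y>0,\ t<T .
\end{equation}
Let $v$ be given by (\ref{os}) with
\begin{equation}\label{data}
o(y,t)=\min\big(1,Q(y,t)\big),\qquad F(y)=\min\big(G(by),\,b\,\ab(T)\,y\big).
\end{equation}
Because $o\ge U$, $F\ge0$, and $M^U$ is a submartingale, we have $U\le v\le1$. Define
the {\it purchase region}
\[
\Sc=\{(y,t)\in(0,\infty)\times[0,T]:v(y,t)=Q(y,t)\}.
\]
It is relatively closed, and $U<Q\le1$ on $\Sc$. Let
$\eta^*=\inf\{s\ge t:v(Y_s,s)=o(Y_s,s)\}\wedge T$, and note that $\eta^*\le\tau_U$. For
$y>0$, the {\it first-entry plan} is
\[
(\xi^*,\tau^*)=
\begin{cases}
(\eta^*,\tau_U),&(Y_{\eta^*},\eta^*)\in\Sc,\\
(\infty,\eta^*),&(Y_{\eta^*},\eta^*)\notin\Sc,\ \eta^*<T,\\
\big(\infty,\ \inf\{s\ge T:G(bY_s,s)=1\}\big),&(Y_{\eta^*},\eta^*)\notin\Sc,\ \eta^*=T.
\end{cases}
\]
In all three cases $\tau^*\le\tau_U$. In the first, $\xi^*<\tau^*$.

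\begin{lemma}\label{dpp}
We have $V=v$, and the first-entry plan attains the infimum in $(\ref{V})$. For
$y>0$, every plan $(\xi,\tau)$ that attains it has the following properties.
\begin{enumerate}
\item[(i)] $(Y_\xi,\xi)\in\Sc$ almost surely on $\{\xi\le T\}$.
\item[(ii)] Every event in $\F_T$ on which $\xi=\tau=\infty$ is null.
\end{enumerate}
Moreover, $V(y,t)/y\to\wb(A,t)$ as $y\downarrow0$.
\end{lemma}

\begin{proof}
Given a plan, let $\eta=\xi\wedge\tau\wedge T$ and
\[
\Gamma=\E\Big[p_\tau+yK(\xi,\tau)-cy\int_t^\eta H_s\,ds\ \Big|\ \F_\eta\Big].
\]
The submartingale properties for $U$ and $G$ give
\[
\Gamma\ge
\begin{cases}
p_\eta\,Q(Y_\eta,\eta)&\text{on }\{\xi=\eta\},\\
p_\eta+y\,\E[b\,\ab(\xi)H_\xi\one_{\{\xi\le T\}}\mid\F_\eta]
&\text{on }\{\xi>\eta,\ \eta<T\},\\
p_T\,G(bY_T)&\text{on }\{\xi>\eta=T\}.
\end{cases}
\]
Each right-hand side is at least $p_\eta v(Y_\eta,\eta)$, so
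$J_y(\xi,\tau)\ge\E M^v_\eta\ge v(y,t)$. For the first-entry plan, all these
inequalities are equalities. Hence $V=v$, and every optimal plan satisfies
$\Gamma=p_\eta v(Y_\eta,\eta)$. This forces $v(Y_\eta,\eta)=Q(Y_\eta,\eta)$ on the
first event and $\xi=\infty$ on the second, which proves (i). On an event as in (ii),
$\Gamma=p_TbY_T/r>p_TG(bY_T)$ by Lemma \ref{strict}, so the event is null.

Finally, $R(\tau^*)\le V(y,t)\le\wb(A,t)y$, so $\tau^*\to\infty$ in probability as
$y\downarrow0$. By (\ref{credit}) and $\ab(T)<1/r$, every $\xi$ satisfies
$C(\xi,\infty)\ge\beta(t)+b\,\E[\ab(\xi\wedge T)H_{\xi\wedge T}]\ge\wb(A,t)$. Thus,
\[
V(y,t)/y\ge C(\xi^*,\tau^*)\ge\wb(A,t)-c\,\E\int_{\tau^*}^\infty H_s\,ds
\longrightarrow\wb(A,t).
\]
\end{proof}

\begin{lemma}\label{smooth}
The derivatives $U_y$ and $V_y$ exist and are continuous on $(0,\infty)\times[0,T)$.
At a point of this set, every optimal plan satisfies
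\begin{equation}\label{env}
C(\xi,\tau)=V_y(y,t),\qquad R(\tau)=V(y,t)-yV_y(y,t).
\end{equation}
Similarly, $\E\int_t^{\tau_U\wedge T}cH_s\,ds=U_y$ and $R(\tau_U)=U-yU_y$.
\end{lemma}

\begin{proof}
Write $\Tc_{t,s}f(y)=\E[p_sf(Y_s)]$. We first show that, for $f\in\{U,V\}$ and
$C_1=\max(c,\max_{[0,T]}k)$,
\begin{equation}\label{defect}
\big|f(y,t)-\Tc_{t,s}f(\cdot,s)(y)\big|\le C_1(s-t)\,y,\qquad t\le s\le T .
\end{equation}
Since $M^f$ is a submartingale and $\E H_u\le1$, the difference is at most
$c(s-t)y$. For the lower bound, consider $U$ first. The martingale property gives
$U(y,t)\ge\E[p_\eta U(Y_\eta,\eta)]$ for $\eta=\tau_U\wedge s$. On $\{\eta<s\}$, we have
$p_\eta U(Y_\eta,\eta)=p_\eta\ge p_sU(Y_s,s)$. Hence
$U(\cdot,t)\ge\Tc_{t,s}U(\cdot,s)$, and $p_sU(Y_s,s)$ is a supermartingale.

Likewise, $V(y,t)\ge\E[p_\eta V(Y_\eta,\eta)]$ for $\eta=\eta^*\wedge s$. On
$\{\eta<s\}$, $V(Y_\eta,\eta)$ equals $1$ or $Q(Y_\eta,\eta)$. In the first case,
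$p_\eta V(Y_\eta,\eta)\ge p_sV(Y_s,s)$. In the second, $V\le Q$, (\ref{credit}), and
the supermartingale property give
\[
\E[p_sV(Y_s,s)\mid\F_\eta]\le p_\eta V(Y_\eta,\eta)
+y\,\E\Big[\int_\eta^sk(u)H_u\,du\ \Big|\ \F_\eta\Big].
\]
Taking expectations proves (\ref{defect}).

Next, suppose that $|\varphi(y)|\le\varepsilon y$, and let
$Z=-(B_{t+\delta}-B_t)/\sqrt\delta$. By differentiating the lognormal density and
using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{grad}
\big|\partial_y\Tc_{t,t+\delta}\varphi(y)\big|
=\frac{\big|\E[p_{t+\delta}\varphi(Y_{t+\delta})Z]\big|}{y\theta\sqrt\delta}
\le\frac{\varepsilon\,e^{mT}}{\theta\sqrt\delta}.
\end{equation}
Fix $\delta_0\in(0,T)$. For $t\le T-\delta_0$, set $\delta_j=2^{-j}\delta_0$ and
$f_j(\cdot,t)=\Tc_{t,t+\delta_j}f(\cdot,t+\delta_j)$. Each $\partial_yf_j$ is jointly
continuous, and $f_j\to f$ by (\ref{defect}). Moreover,
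\[
(f_{j+1}-f_j)(\cdot,t)=\Tc_{t,t+\delta_{j+1}}
\big[f(\cdot,t+\delta_{j+1})-\Tc_{t+\delta_{j+1},t+\delta_j}f(\cdot,t+\delta_j)\big].
\]
By (\ref{defect}) and (\ref{grad}),
$|\partial_y(f_{j+1}-f_j)|\le C_1e^{mT}\theta^{-1}\sqrt{\delta_{j+1}}$, which is
summable. Thus, $\partial_yf_j$ converges uniformly, and $f_y$ exists and is
continuous.

For a plan that is optimal at $y$, the line $y'\mapsto R(\tau)+y'C(\xi,\tau)$ lies
above $V(\cdot,t)$ and touches it at $y$. It is therefore the tangent line, which is
(\ref{env}). The same reasoning applies to $U$.
\end{proof}

\subsection{The purchase region}

For $y>0$, define
\begin{equation}\label{hz}
h(y,t)=\frac{V(y,t)-U(y,t)}{b\,\ab(t)\,y}\in[0,1],\qquad
z(y,t)=\frac{Q(y,t)-V(y,t)}{y}=b\,\ab(t)\big(1-h(y,t)\big).
\end{equation}
Then $\Sc=\{h=1\}=\{z=0\}$. Since $yH_sz(Y_s,s)=yb\,\ab(s)H_s+M^U_s-M^V_s$, it follows
from (\ref{credit}) that
\begin{equation}\label{zmart}
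H_s\,z(Y_s,s)-\int_t^sk(u)H_u\,du
\end{equation}
is a martingale up to $\eta^*$. The following lemma lets us pass from smallness of
such a function to its vanishing.

\begin{lemma}\label{nondeg}
For each $\delta>0$, there is $\varepsilon>0$ with the following property. Let $y>0$
and $0\le t<t'\le T$. Let $z$ be any continuous function on
$[ye^{-\delta},ye^\delta]\times[t,t']$ with $0\le z\le\varepsilon$ and
$z(\cdot,t')=0$. Suppose that $(\ref{zmart})$ is a martingale up to the first time
$\zeta$ at which $z(Y_s,s)=0$ or $|\log(Y_s/y)|=\delta$. Then $z(y,t)=0$.
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $\gamma(2m+2\delta\max_{[0,T]}|\nu|)\le\min_{[0,T]}k$, and set
$\varepsilon=\gamma\delta^2$. Let $X=\log(Y/y)$. By (\ref{ito}), the process
$H_s[z(Y_s,s)-\gamma X_s^2]$ is a submartingale up to $\zeta\le t'$. It starts at
$z(y,t)$ and is non-positive at $\zeta$.
\end{proof}

For the function $z$ in (\ref{hz}), the martingale assumption holds whenever $V<1$ on
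the rectangle, because then $\zeta\le\eta^*$.

\begin{lemma}\label{threshold}
There is an upper semicontinuous function $y^*$ on $[0,T]$ such that
\[
\Sc=\{(y,t):0<y\le y^*(t)\},\qquad
0<\inf_{[0,T]}y^*\le y^*(t)\le\frac1{b\,\ab(t)} .
\]
Moreover, $h$ is non-increasing in $y$, and $y^*(t)$ is non-decreasing in $A$.
\end{lemma}

\begin{proof}
Lemma \ref{smooth} and $\tau^*\le\tau_U$ give, for $t<T$,
\[
\frac{\partial}{\partial y}\,\frac{V-U}{y}=-\frac{R(\tau^*)-R(\tau_U)}{y^2}\le0 .
\]
Hence $h$ is non-increasing in $y$, and by continuity this also holds at $T$. Thus,
$\Sc$ has the stated form for some $y^*\ge0$, which is upper semicontinuous because
$\Sc$ is closed. The upper bound follows from $Q\le1$ on $\Sc$. Since $V-U$ is concave
in $b$ and vanishes at $b=0$, the function $h$ is non-increasing in $b$. This gives
the monotonicity in $A$.

As $y\downarrow0$, the function $z(y,t)\le\wb(A,t)-V(y,t)/y$ decreases to $0$ by
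Lemma \ref{dpp}. The convergence is uniform on $[0,T]$ by Dini's theorem. For small
$y$, we also have $z(y,T)=0$, since $G(by)/(by)\to1/r>\ab(T)$, and $V(y,\cdot)<1$.
Lemma \ref{nondeg}, with $\delta=1$ and $t'=T$, shows that $z(y,\cdot)\equiv0$ for all
sufficiently small $y$.
\end{proof}

\begin{lemma}\label{unique}
For $y>0$ and $t<T$, every optimal plan almost surely equals $(\xi^*,\tau^*)$.
\end{lemma}

\begin{proof}
Let $(\xi,\tau)$ be optimal. Only the last term of (\ref{K}) depends on both
stopping times, and it is the product of a non-decreasing function of each. By the
rearrangement inequality,
\[
J_y(\xi\wedge\xi^*,\tau\vee\tau^*)+J_y(\xi\vee\xi^*,\tau\wedge\tau^*)
\le J_y(\xi,\tau)+J_y(\xi^*,\tau^*).
\]
Both plans on the left are therefore optimal, and (\ref{env}) gives
$R(\tau\vee\tau^*)=R(\tau\wedge\tau^*)$. Since $p$ is strictly decreasing,
$\tau=\tau^*$.

On $\{\xi\le T\}$, the proof of Lemma \ref{dpp} shows that $\xi\le\tau=\tau^*$, and
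property (i) gives $\eta^*\le\xi$. If $\xi^*=\infty$ there, then
$\eta^*=\tau^*\wedge T$, so $\xi=\eta^*$ and $(Y_{\eta^*},\eta^*)\in\Sc$, a
contradiction. Hence $\xi\ge\xi^*$.

We next show that $\xi\le T$ on $\{\xi^*\le T\}$. Recall that $\tau=\tau_U$ on this
event. By property (ii), the event
\[
\Omega_0=\{\xi^*\le T,\ \xi=\infty,\ \tau_U=\infty\}\in\F_T
\]
is null. The set $\Oc=\{V<Q\}\cap\{U<1\}$ is relatively open in
$(0,\infty)\times[0,T]$. Its section at any time $s$ is an interval, and it is
non-empty because $U(y^*(s),s)<1$. By a partition of unity, every point of $\Oc$ lies
on the graph of a continuous function on $[0,T]$ that is contained in $\Oc$. By the
support theorem for Brownian motion, $(Y_s,s)$ started in $\Oc$ remains there through
time $T$ with positive probability.

For rational $q\in(t,T)$, consider the event
$\{\xi^*<q<\xi\wedge\tau_U,\ (Y_q,q)\notin\Sc\}\in\F_q$. On it, $(Y_q,q)\in\Oc$. If the
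process then remains in $\Oc$, we have $\tau_U=\infty$ and, by (i), $\xi=\infty$. Since
$\Omega_0$ is null, so is this event. Because $\Sc$ is closed, we conclude that almost
surely on $\{\xi^*\le T\}$,
\[
(Y_s,s)\in\Sc\qquad\text{for }\xi^*\le s\le\xi\wedge\tau_U\wedge T .
\]
As $U<1$ on $\Sc$, this implies $\tau_U>\xi\wedge T$. If $\xi=\infty$, we would
therefore be in $\Omega_0$. Thus, $\{\xi\le T\}=\{\xi^*\le T\}$ almost surely.

Now (\ref{K}) and (\ref{credit}) give
\[
0=C(\xi,\tau^*)-C(\xi^*,\tau^*)=\E\int_{\xi^*\wedge T}^{\xi\wedge T}k(s)H_s\,ds,
\]
and hence $\xi=\xi^*$.
\end{proof}

\begin{lemma}\label{cont}
The function $y^*$ is continuous on $[0,T]$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. For $t'\in(0,T]$, put $y=e^{-2\delta}y^*(t')$. On the segment
$[ye^{-\delta},ye^\delta]\times\{t'\}$, we have $z=0$ and
\[
V=Q\le1-b\,\ab(t')\,y^*(t')(1-e^{-\delta}).
\]
By Lemma \ref{threshold}, this bound stays away from $1$, and all such segments lie
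in one compact subset of $(0,\infty)\times[0,T]$. Uniform continuity of $z$ and $V$,
together with Lemma \ref{nondeg}, yields $\varepsilon_\delta>0$ such that
\begin{equation}\label{onesided}
y^*(t)\ge e^{-2\delta}y^*(t')\qquad\text{whenever }0\le t'-t\le\varepsilon_\delta .
\end{equation}
With upper semicontinuity, (\ref{onesided}) shows that $y^*$ is left-continuous and
has right limits $y^*(t+)\le y^*(t)$.

Suppose that $y^*(t+)<y<y^*(t)$ for some $t<T$. Then $V(y,t)=Q(y,t)<1$, so for small
$\varepsilon$ the set $[y-\varepsilon,y+\varepsilon]\times(t,t+\varepsilon]$ lies in
$\{V<\min(1,Q)\}$. Start $Y$ at $(y,t)$, and let
$\zeta=\inf\{s:|Y_s-y|=\varepsilon\}\wedge(t+\varepsilon)$. The Markov property gives
$\E M^V_\zeta=\E M^V_{s\wedge\zeta}$ for every $s>t$. Letting $s\downarrow t$, we get
$\E M^V_\zeta=V(y,t)$. It is therefore optimal to wait until $\zeta>t$ and then follow
the first-entry plan. This contradicts Lemma \ref{unique}, since $\xi^*=t$.
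\end{proof}

\subsection{Relation between the stopping problem and the minimum probability of ruin}

Define the {\it purchase barrier}
\begin{equation}\label{barrier}
w^*(A,t)=(c-A)\,\ab(t)+U_y\big(y^*(t),t\big),\qquad 0\le t<T .
\end{equation}

\begin{thm}\label{main}
Let $0\le A<c$ and $0\le t<T$, and let $V$ be the value function of the stopping
problem $(\ref{os})$ with the data $(\ref{data})$.
\begin{enumerate}
\item[(a)] For all $w>0$,
\[
\psi(w,A,t)=\max_{y\ge0}\,[V(y,t)-wy].
\]
\item[(b)] The barrier $w^*(A,\cdot)$ is continuous on $[0,T)$, and
\[
(c-A)\,\ab(t)<w^*(A,t)<\wb(A,t).
\]
The difference $\wb(A,t)-w^*(A,t)$ is non-decreasing in $A$.
\item[(c)] For $0<w<\wb(A,t)$, there is an optimal strategy, and it is unique up to
null sets. It buys the whole amount $c-A$ at the first time $s<T\wedge\tau_0$ at which
$W_{s-}\ge w^*(A,s)$, and it makes no other purchase.
\item[(d)] The purchase in {\rm(c)} occurs with positive probability. Whenever it
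occurs, $W_{s-}<\wb(A,s)$, and the conditional probability of ruin remains positive.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Both sides vanish for $w\ge\wb(A,t)$, so let $0<w<\wb(A,t)$. The function
$V(\cdot,t)$ is bounded, concave, and continuously differentiable, with
$V_y(0+,t)=\wb(A,t)$. Hence there is $y>0$ with $V_y(y,t)=w$, and this $y$ attains the
maximum. Let $(\xi^*,\tau^*)$ be the first-entry plan at $(y,t)$. By (\ref{env}), its
cost is $w$ and $R(\tau^*)=V(y,t)-wy$. In view of (\ref{weak}), it suffices to find an
admissible strategy with $\tau_0=\tau^*$.

Set $A_s=A+b\one_{\{s\ge\xi^*\}}$, and define $K_s$ by (\ref{Ks}) with $\tau^*$ in place
of $\tau_0$. Then $K_\infty=K(\xi^*,\tau^*)$ is an integrable functional of the
increments of $B$ after $t$. By the martingale representation theorem,
$\E[K_\infty\mid\F_s]=w+\int_t^sZ_u\,dB_u$ for some process $Z$. Put
\[
W_s=H_s^{-1}\,\E[K_\infty-K_s\mid\F_s]\ge0,\qquad
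\sigma\pi_s=Z_s/H_s+\theta W_{s-}.
\]
By It\^o's formula, $W$ solves (\ref{wealth}) up to $\tau^*$. On $\{\tau^*<\infty\}$, we
have $W_{\tau^*}=0$ and $c_{\tau^*}>0$, so $\tau_0\le\tau^*$. On $\{\tau_0<\infty\}$,
right-continuity gives $W_{\tau_0}=0$ and $c_{\tau_0}>0$, and optional sampling gives
$K_\infty=K_{\tau_0}$. This excludes $\tau_0<\tau^*$, since $K$ would then increase
after $\tau_0$. Thus, $\tau_0=\tau^*$.

(b) Continuity follows from Lemmas \ref{smooth} and \ref{cont}. At $(y^*(t),t)$ we have
$U<1$, so $\tau_U>t$, and Lemma \ref{smooth} gives $U_y>0$. Concavity and Lemma
\ref{strict} give $U_y\le U/y<\beta(t)$. Finally,
$\wb-w^*=\beta(t)-U_y(y^*(t),t)$ is non-decreasing in $A$, because $y^*(t)$ is and $U$
is concave.

(c) The strategy just constructed is optimal. Any optimal strategy gives equality in
(\ref{weak}) at the same $y>0$. By Lemma \ref{unique},
$(\xi_\alpha,\tau_0)=(\xi^*,\tau^*)$ for almost every $\alpha$, so (\ref{layer})
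determines the process $A_s$. Equality must also hold in (\ref{budget}). The
supermartingale (\ref{deflated}) dominates $\E[K_\infty\mid\F_s]$ and has expectation
at most $w=\E K_\infty$, so the two coincide. This determines $W$, and it determines
$\pi$ almost everywhere before $\tau_0$.

It remains to express $\xi^*$ in terms of wealth. On $\{\xi^*=T\}$, Lemma \ref{cont}
forces $Y_T=y^*(T)$, so this event is null. The Markov property, (\ref{env}), and the
continuity of $V_y$ give
\begin{equation}\label{WY}
W_{s-}=V_y(Y_s,s)\qquad\text{for }t\le s\le\eta^*,\ s<T .
\end{equation}
Since $V=Q$ on $\Sc$, we have $w^*(A,s)=V_y(y^*(s),s)$. Hence $V_y(x,s)\ge w^*(A,s)$ for
$x\le y^*(s)$. For $x>y^*(s)$, we have $h<1$ and $h_y\le0$, so
\[
V_y(x,s)=U_y(x,s)+b\,\ab(s)\,\big[h(x,s)+xh_y(x,s)\big]<w^*(A,s).
\]
Thus, on the interval in (\ref{WY}), $(Y_s,s)\in\Sc$ if and only if
$W_{s-}\ge w^*(A,s)$. Since $\eta^*=T\wedge\tau_0$ when $\xi^*=\infty$, this proves (c).

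(d) Since $V_y(y,t)=w>0$, we have $V(y,t)<1$. By continuity and monotonicity, $V<1$ on
$(0,y']\times[t,t']$ for some $y'>y$ and $t'\in(t,T)$. With positive probability, $Y$
goes below $\inf y^*$ before $t'$ without reaching $y'$, and then $\xi^*<T$. At
$s=\xi^*$, (\ref{WY}) and (\ref{Qless}) give $W_{s-}\le V(Y_s,s)/Y_s<\wb(A,s)$.
Afterward $\tau_0=\tau_U$. By Lemma \ref{strict}, $\tau=\infty$ is never optimal in
(\ref{U}) from a time before $T$, so $\tau_U<T$ with positive conditional probability.
\end{proof}

\subsection{Comparison with purchasing at the safe level}

For the rest of the paper, the hazard rates are constant. Let $\rho=r+\lo$, so that
$\ab(t)=e^{-\rho(T-t)}/\rho$, and let $d>1$ be the larger root of
$rd^2-(r+\ls+m)d+\ls=0$. The function $G$ does not depend on time, and
\begin{equation}\label{Gexp}
G(x)=\frac xr-(d-1)\Big(\frac{x}{rd}\Big)^{d/(d-1)}\ \text{ for }x\le rd,
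\qquad G(x)=1\ \text{ for }x\ge rd .
\end{equation}
This is the dual form of the solution of \cite{young}. To verify it, note that the
right-hand side is $C^1$ and at most $1$, and that $mx^2G''+(\ls-r)xG'-\ls G+x$ vanishes
for $x<rd$ and is positive for $x>rd>\ls$. Then apply It\^o's formula.

The function $\hat\psi(y,A,t)$ of \cite{by} is defined by (\ref{os}) with the obstacle
$u(y,t)=\min(1,\wb(A,t)y)$ and the terminal value
\[
g(y)=\frac{by}{r}-(d-1)\Big(\frac{by}{rd}\Big)^{d/(d-1)}.
\]
This formula agrees with $G(by)$ only for $by\le rd$, so one may read $g$ either
literally or as $G(b\,\cdot)$. Let $\Psi(w,A,t)=\sup_{y\ge0}[\hat\psi(y,A,t)-wy]$.

\begin{thm}\label{compare}
Let $0\le A<c$ and $0\le t<T$. Under either reading of $g$, the following hold.
\begin{enumerate}
\item[(a)] For all sufficiently small $y>0$,
\[
\hat\psi(y,c,t)-\hat\psi(y,A,t)<-(c-A)\,\ab(t)\,y .
\]
In particular, $(\ref{hyp})$ fails at every $t<T$.
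\item[(b)] $\psi(w,A,t)/\Psi(w,A,t)\to0$ as $w\uparrow\wb(A,t)$.
\end{enumerate}
If $g=G(b\,\cdot)$, then $\psi(w,A,t)<\Psi(w,A,t)$ for all $0<w<\wb(A,t)$.
\end{thm}

\begin{proof}
Replacing $g$ by $F_0=\min(g,u(\cdot,T))$ does not change $\hat\psi$ before $T$. Indeed,
given $\eta$, one can stop instead at $s<T$ on $\{\eta>s,\ u(Y_s,T)<g(Y_s)\}$, and let
$s\uparrow T$. After this replacement, the facts following (\ref{os}) apply. By
(\ref{credit}),
\begin{equation}\label{wbmart}
c\int_t^sH_v\,dv+\wb(A,s)H_s-\int_t^sk(v)H_v\,dv\quad\text{is a martingale.}
\end{equation}
Let $z_0=\wb(A,\cdot)-\hat\psi/y\ge0$. By (\ref{wbmart}), the process (\ref{zmart})
formed with $z_0$ is a martingale until $\hat\psi=u$.

Put $q=d/(d-1)$. Both $u$ and $F_0$ equal $\wb y$ for small $y$, because
$\ab(T)<1/r$. Both are therefore at least $\wb y-C_2y^q$ for some constant $C_2$. From
(\ref{wbmart}) and $\E\sup_{s\le T}Y_s^q\le C_3y^q$, we obtain $z_0\le C_2C_3y^{q-1}$,
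uniformly in time. For small $y$, we also have $z_0(y,T)=0$ and $\hat\psi<1$. Lemma
\ref{nondeg} now gives $\bar y>0$ such that
\begin{equation}\label{flat}
\hat\psi(y,A,s)=\wb(A,s)\,y\qquad\text{for }y\le\bar y,\ 0\le s\le T .
\end{equation}
On the other hand, $\hat\psi(y,c,t)\le U(y,t)<\beta(t)y$. This proves the inequality in
(a), which contradicts (\ref{hyp}) by the mean value theorem.

By (\ref{flat}), $\Psi(w,A,t)\ge\bar y\,(\wb-w)$. If $V_y(y(w),t)=w$, then Theorem
\ref{main}(a) gives $\psi(w,A,t)\le y(w)(\wb-w)$. By (\ref{Qless}), $V_y(y,t)<\wb$ for
every $y>0$, so $y(w)\to0$ as $w\uparrow\wb$. This proves (b).

Finally, let $g=G(b\,\cdot)$. Then $F_0=F$ and $u\ge\min(1,Q)$, so $\hat\psi\ge V$, and
$\hat\psi$ is non-decreasing in $y$. It suffices to show that $\hat\psi>V$ at
$(y(w),t)$, where $V<1$. This is clear if $\hat\psi=1$ there. Otherwise, let $\eta$ be
the first time that $\hat\psi=u$, capped at $T$. By (\ref{flat}) and the argument for
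Theorem \ref{main}(d), with positive probability $\eta<T$ and
$\hat\psi(Y_\eta,A,\eta)=\wb(A,\eta)Y_\eta$. This value exceeds $V(Y_\eta,\eta)$ by
(\ref{Qless}). Hence $\hat\psi=\E M^{\hat\psi}_\eta>\E M^V_\eta\ge V$ at $(y(w),t)$.
\end{proof}

\section{Long Deferral Periods and a Numerical Example}

In this section, we determine how far the barrier lies below the safe level when $T$
is large. Recall that $\nu=\ls-r+m$. For $\lambda>0$, let $f_\lambda$ solve
\[
mf''+\nu f'+\lambda f=0,\qquad f(0)=1,\quad f'(0)=0,
\]
and let $L(\lambda)\in(0,\infty]$ be its first positive zero. Since
$(e^{\nu x/m}f_\lambda')'=-(\lambda/m)e^{\nu x/m}f_\lambda$, the function $f_\lambda$ is
strictly decreasing on $[0,L(\lambda))$. Solving the equation gives, with
$\kappa=-\nu/(2\sqrt{m\lambda})$,
\[
L(\lambda)=\sqrt{m/\lambda}\times
\begin{cases}
\infty,&\kappa\le-1,\\
\arccos(\kappa)/\sqrt{1-\kappa^2},&-1<\kappa<1,\\
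1,&\kappa=1,\\
\operatorname{arccosh}(\kappa)/\sqrt{\kappa^2-1},&\kappa>1 .
\end{cases}
\]
In particular, $L(\cdot)$ is continuous as a map into $(0,\infty]$.

\begin{thm}\label{long}
Let $L=L(\lo)$. For every $A\in[0,c)$,
\[
\lim_{T\to\infty}\frac{w^*(A,0)}{\wb(A,0)}=1-e^{-L/(d-1)},\qquad
\lim_{T\to\infty}\psi\big(w^*(A,0),A,0\big)=e^{-Ld/(d-1)} .
\]
Thus, the barrier stays a positive distance below the safe level as $T\to\infty$ if
and only if
\begin{equation}\label{phase}
\ls-r+m<2\sqrt{m\lo}.
\end{equation}
\end{thm}

\begin{proof}
Take $t=0$. Let $y_0=rd/c$, $X=\log(Y/y_0)$, and $\tau_G=\inf\{s:X_s\ge0\}$, which is
optimal for $G(cy)$. Plans with $\xi=\infty$ show that $U\le V\le G(c\,\cdot)$. Hence
$V<1$ for $y<y_0$, and $\tau_U\ge\tau_G$. The process
\begin{equation}\label{hmart}
e^{\rho s}H_s\,h(Y_s,s)=\frac{M^V_s-M^U_s}{b\,\ab(0)\,y}
\end{equation}
is a martingale up to $\eta^*$ and a submartingale up to $\tau_U\wedge T$. We show that
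$y^*(0)\to y_0e^{-L}$.

{\it Step 1: the limit of $U$.} By (\ref{U}), $U$ is non-decreasing in $T$. Therefore,
for fixed $y>0$, $\tau_U$ decreases to a stopping time $\tau_\infty\ge\tau_G$ as
$T\to\infty$. By dominated convergence,
\[
U(y,0)\longrightarrow\E\Big[p_{\tau_\infty}+cy\int_0^{\tau_\infty}H_s\,ds\Big]\ge G(cy).
\]
Hence $U(y,0)\to G(cy)$, and $\tau_\infty$ is optimal for $G(cy)$. Since $G$ is
differentiable, the tangent line argument of Lemma \ref{smooth} gives
$R(\tau_\infty)=R(\tau_G)$. Thus, $\tau_\infty=\tau_G$ almost surely.

{\it Step 2: the upper bound.} Let $0<\ell<\ell'<L$. Choose $\lambda>\lo$ with
$L(\lambda)>\ell'$, and then $N$ with $e^{(\lambda-\lo)N}f_\lambda(\ell')\ge1$. Start at
$y=y_0e^{-\ell}$, and let $\zeta=N\wedge\inf\{s:X_s=-\ell'\}$. On $\{\zeta\le\tau_G\}$,
\[
e^{(\lambda-\lo)\zeta}f_\lambda(X_\zeta+\ell')\ge1 .
\]
By (\ref{ito}), $e^{(r+\lambda)s}H_sf_\lambda(X_s+\ell')$ is a positive martingale up to
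$\zeta\wedge\tau_G$. Now apply the submartingale property of (\ref{hmart}) at
$\zeta\wedge\tau_U$, for $T>N$. Since $h\le1$, and $h=0$ where $U=1$, Step 1 gives
\[
\limsup_{T\to\infty}h(y,0)
\le\limsup_{T\to\infty}\E\big[e^{\rho\zeta}H_\zeta\one_{\{\zeta<\tau_U\}}\big]
\le\E\big[e^{\rho\zeta}H_\zeta\one_{\{\zeta\le\tau_G\}}\big]
\le f_\lambda(\ell'-\ell)<1 .
\]
So $y^*(0)<y_0e^{-\ell}$ for large $T$, and $\limsup y^*(0)\le y_0e^{-L}$.

{\it Step 3: the lower bound.} Suppose that $L<\infty$, and choose $\lambda<\lo$ with
$\ell=L(\lambda)<\infty$. Let $\varphi(x)=1$ for $x\le-\ell$, and
$\varphi(x)=f_\lambda(x+\ell)$ for $-\ell\le x\le0$. This function is $C^1$, takes values
in $[0,1]$, vanishes at $0$, and satisfies $m\varphi''+\nu\varphi'+\lambda\varphi\ge0$
for $x\ne-\ell$. Set
\[
\varepsilon_0=\min\big(1,\rho/(rd)\big),\qquad
\chi(s)=\min\big(1,\varepsilon_0e^{(\lo-\lambda)(T-s)}\big).
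\]
By (\ref{ito}), $e^{(r+\lambda)s}H_s\varphi(X_s)$ is a non-negative submartingale up to
$\tau_G\wedge T$. So is $e^{\rho s}H_s\chi(s)\varphi(X_s)$, because
$e^{(\lo-\lambda)s}\chi(s)$ is non-decreasing.

Start at $y=y_0e^{-\ell}$, and let $\zeta=\eta^*\wedge\tau_G$. We claim that
$h(Y_\zeta,\zeta)\ge\chi(\zeta)\varphi(X_\zeta)$. If $\zeta=\tau_G$, the right-hand side
is $0$. If $\zeta<\tau_G\wedge T$, then $V(Y_\zeta,\zeta)<1$, so the left-hand side is
$1$. If $\zeta=T<\tau_G$, then $bY_T\le rd$, and the concavity of $G$ gives
\[
h(Y_T,T)=\min\Big(1,\frac{\rho\,G(bY_T)}{bY_T}\Big)\ge\varepsilon_0=\chi(T).
\]
This proves the claim. By the martingale property of (\ref{hmart}), it follows that
$h(y,0)\ge\chi(0)\varphi(-\ell)=\chi(0)$, which equals $1$ for large $T$. Letting
$\lambda\uparrow\lo$ gives $\liminf y^*(0)\ge y_0e^{-L}$.

{\it Step 4: the barrier.} The concave functions $U(\cdot,0)$ converge to the
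differentiable function $G(c\,\cdot)$, so they and their derivatives converge locally
uniformly on $(0,\infty)$. Also, $\ab(0)\to0$ and $\wb(A,0)\to c/r$. If $L<\infty$,
then (\ref{barrier}) and (\ref{Gexp}) give, with $x=rd\,e^{-L}$,
\begin{align*}
w^*(A,0)&\longrightarrow c\,G'(x)=\frac cr\big(1-e^{-L/(d-1)}\big),\\
\psi(w^*(A,0),A,0)=(U-yU_y)(y^*(0),0)&\longrightarrow G(x)-xG'(x)=e^{-Ld/(d-1)} .
\end{align*}
If $L=\infty$, then $y^*(0)\to0$. Hence $\liminf w^*(A,0)\ge cG'(x)$ for every $x>0$, so
$w^*(A,0)\to c/r$. Finally, $\psi(w^*(A,0),A,0)\le\wb(A,0)\,y^*(0)\to0$.
\end{proof}

As an example, take the market and mortality parameters of \cite{by}:
$r=\ls=\lo=0.02$, $\mu=0.06$, and $\sigma=0.20$. Then $m=\nu=0.02$,
$d=(3+\sqrt5)/2$, and $L=4\pi/(3\sqrt3)$. In the limit of a long deferral period, the
individual buys when her wealth reaches about $77.6\%$ of the safe level, and her
probability of ruin at that moment is about $2.0\%$. Neither figure depends on $A$ or
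$c$. Because $L(\lo)\to0$ as $\lo\to\infty$, the limiting barrier can be an arbitrarily
small fraction of the safe level.

\begin{remark}
For short deferral periods, the difference is very small. By Lemma \ref{smooth},
$\wb-w^*=c\,\E\int_{\tau_U\wedge T}^TH_s\,ds$, with $Y$ started at
$y^*(t)\le1/(b\,\ab(t))$. The event $\{\tau_U<T\}$ requires $Y$ to reach $1/\beta(t)$
before $T$. A Gaussian tail bound then gives $\wb-w^*=O((T-t)^n)$ for every $n$, as
$t\uparrow T$. This may explain why the numerical check in \cite{by}, made with $T=5$,
did not reveal the failure of $(\ref{hyp})$.
\end{remark}

\section{Summary and Conclusions}

We found the minimum probability of lifetime ruin with deferred annuities, for
age-dependent hazard rates and with no assumption on the value function. The optimal
purchase is all-or-nothing, as \cite{by} anticipated, but it takes place strictly
below the safe level.

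The reason lies in the deferral period. An individual who covers her consumption with
an immediate annuity has no risk left to manage. One who covers it with a deferred
annuity must still reach time $T$, and she can use the risky asset to make up a small
shortfall. Near the safe level, the mortality credits gained by buying at once
outweigh the option to wait. For constant hazard rates, condition (\ref{phase}) says
exactly when this effect persists as the deferral period grows.

\end{document}
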